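# Lipschitz stability of the contact set in the obstacle problem for clamped plates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a substitute for Kato's inequality for the biharmonic operator in the plane, using the Poincaré metric of nodal domains. We apply it to a clamped plate over a $C^4$ obstacle $\psi$ lying strictly below the edge. For loads $u\le\Delta^2\psi$ of bounded total variation, the area of the symmetric difference of two contact sets is at most a constant times the Kantorovich–Rubinstein distance between the loads. Nothing is assumed about the free boundary. Approximation results for the problem of maximal contact follow.

**Key words.** Variational inequalities, biharmonic operator, contact set, Poincaré metric, optimal control.

## 1. Introduction

Consider the variational inequality

$$\Delta^2y+\partial\varphi(y)\ni u,\qquad y\in H^2_0(\Omega),\tag{1.1}$$

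where

(i) $\Omega$ is a bounded Lipschitz domain in $\mathbf R^2$;

(ii) $\varphi$ is the indicator function of $\{y\in H_0^2(\Omega);\ y\ge\psi\}$, with $\psi\in C(\overline\Omega)$ and $\psi<0$ on $\partial\Omega$;

(iii) the load $u$ is a finite signed measure on $\Omega$.

The solution $y=y(u)$ is unique and continuous. The contact set $E(u)=\{y=\psi\}$ is compact in $\Omega$, and the reaction $\lambda=\Delta^2y-u$ is a finite nonnegative measure carried by $E(u)$.

We write $|E|$ for area and $B(x,r)$ for an open disc, with $B_r=B(0,r)$. Loads are compared in the Kantorovich–Rubinstein norm

$$\|g\|_*=\sup\Big\{\int p\,dg\ ;\ p\text{ is 1-Lipschitz on }\mathbf R^2,\ p=0\text{ outside }\Omega\Big\}.\tag{1.2}$$

This norm is dominated by the total variation and by the $H^{-1}$ norm. For two loads of the same sign and mass, $\|u_1-u_2\|_*$ is at most their Wasserstein distance $W_1$.

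Barbu, Neittaanmäki and Niemistö [2] look for the load that maximizes the contact between a clamped beam and an obstacle. They replace the size of the contact set by a quadratic cost, and their penalty method yields weakly convergent controls. This raises the question of how the contact set of a fourth order problem responds to a weak perturbation of the load.

For a membrane the answer is classical. Kato's inequality shows that the reaction is an $L^1$ contraction of the load [6], and contact sets are stable when the net load is bounded away from zero (see [7], [17]). The argument rests on truncation and the maximum principle, neither of which is available for (1.1). The results for plates that we know of either perturb a smooth free boundary [12], [16], or assume nondegeneracy of the unknown solution [5] (see also [4, Remark 3.4]).

In Section 2 we find a replacement for Kato's inequality, valid under (i)–(iii) alone. In Section 3 we deduce that

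$$|E(u_1)\,\triangle\,E(u_2)|\le C\|u_1-u_2\|_*\tag{1.3}$$

whenever $\psi\in C^4(\overline\Omega)$, $u_i\le\Delta^2\psi$ and $|u_i|(\Omega)\le M$, with $C=C(\Omega,\psi,M)$. For a flat obstacle the sign condition says only that the loads act downward. They may vanish near the free boundary or contain point forces.

Section 4 applies (1.3) to the plate version of the problem in [2]. Section 5 shows that (1.3) is false without the sign condition, false in the energy norm of $H^{-2}$, and false for membranes.

## 2. An inequality of Kato type for the biharmonic operator

For a continuous function $h$ on $\mathbf R^2$, let $\delta_h$ be the distance to the set $\{h=0\}$. Functions in $H_0^2(\Omega)$ are extended by zero.

**Theorem 1.** *There is an absolute constant $K$ with the following property. Assume (i), and let $h\in H_0^2(\Omega)$ be such that $\Delta^2h$ is a finite measure on $\Omega$. Then there is a function $p$ on $\mathbf R^2$ such that*

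$$\operatorname{Lip}p\le K,\qquad p=0\ \text{ on }\{h=0\},\qquad p\operatorname{sign}h\ge\tfrac12\delta_h,\tag{2.1}$$

$$\int_\Omega p\,d(\Delta^2h)\ge0.\tag{2.2}$$

*Consequently, under (i)–(iii), two solutions $y_1,y_2$ of (1.1) with loads $u_1,u_2$ and reactions $\lambda_1,\lambda_2$ satisfy*

$$\int_\Omega\delta_{y_1-y_2}\,d(\lambda_1+\lambda_2)\le2K\|u_1-u_2\|_*.\tag{2.3}$$

The function $p$ plays the part that $\operatorname{sign}h$ plays for the Laplacian. We construct it from the Poincaré metric.

Let $D\subset\mathbf R^2=\mathbf C$ be an open set that omits at least two points, and let $\delta$ be the distance to its complement. Each component of $D$ has a universal covering map $\pi$ defined on the unit disc. If $F$ is a local branch of $\pi^{-1}$, then

$$\sigma=\frac{1-|F|^2}{2|F'|}\tag{2.4}$$

does not depend on the choice of $\pi$ or $F$. The metric $|dx|/\sigma$ has curvature $-1$, that is,

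$$|\nabla\sigma|^2-\sigma\Delta\sigma=1.\tag{2.5}$$

Taking the Laplacian of (2.5), we get

$$\sigma\Delta^2\sigma=2|D^2\sigma|^2-(\Delta\sigma)^2\ge0.\tag{2.6}$$

This is the computation behind Miranda's maximum principle [13].

The branch $F$ with $F(x)=0$ is univalent on $B(x,\delta(x))$. Schwarz's lemma and Bieberbach's inequality therefore give (cf. [15])

$$\sigma\ge\delta/2,\qquad|\nabla\sigma|\le4\sigma/\delta.\tag{2.7}$$

The gradient of $\sigma$ is not uniformly bounded, since it becomes large in annuli of large modulus (cf. [3]). The next lemma removes this defect and keeps the sign in (2.6). Fix a smooth function $\chi$ on $[0,\infty)$ with $\min(1,1/s)\le\chi(s)\le1$, and with $\chi(s)=1/s$ for $s\ge2$.

**Lemma 1.** *There is an absolute constant $N\ge2$ such that, for every $D$ as above, the function $\rho=\sigma\,\chi(|\nabla\sigma|/N)$ satisfies*

$$\rho\ge\delta/2,\qquad|\nabla\rho|\le4N,\qquad\Delta^2\rho\ge0\qquad\text{in }D.\tag{2.8}$$

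**Proof.** The first inequality follows from (2.7). On the open set where $|\nabla\sigma|<N$ we have $\rho=\sigma$, so the other two hold there.

If no $N$ works, there are $N_k\to\infty$, sets $D_k$, and points $x_k\in D_k$ with $|\nabla\sigma_k(x_k)|\ge N_k$ at which one of the last two inequalities fails. After a similarity we may assume that $x_k=1$, $\delta_k(1)=1$ and $0\notin D_k$. By (2.7), $m_k=\sigma_k(1)\to\infty$.

Let $\pi_k$ be a covering map with $\pi_k(0)=1$, so that $|\pi_k'(0)|=2m_k$. If $\pi_k$ omitted a point $b$ with $e^{-T}\le|b|\le e^T$, Landau's theorem applied to $\pi_k/b$ would bound $m_k$ in terms of $T$. Hence the range of $\pi_k$ contains an annulus $e^{-T_k}<|x|<e^{T_k}$ with $T_k\to\infty$.

Lift the exponential to a map $G_k$ from $\{|t|<T_k\}$ into the unit disc, with $\pi_k(G_k(t))=e^t$ and $G_k(0)=0$. Since $\pi_k$ omits $0$, it has a single valued logarithm vanishing at $0$, and this logarithm is a left inverse of $G_k$. Thus $G_k$ is univalent. By Schwarz's lemma and Koebe's distortion theorem, $G_k\to0$ and $G_k'/G_k'(0)\to1$ locally uniformly. Taking $F=G_k\circ\log$ in (2.4), we obtain

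$$\nu_k:=\sigma_k/m_k\longrightarrow|x|\quad\text{in }C^\infty\text{ near }x=1.$$

Put $a_k=m_k/N_k$. The functions $t\mapsto\chi(at)/\chi(a)$, $a>0$, are bounded in $C^5([1/2,2])$ and equal $1$ at $t=1$. Since $|\nabla\nu_k|\to1$ in $C^4$, it follows that

$$\frac{\rho_k}{m_k\chi(a_k)}=\nu_k\,\frac{\chi(a_k|\nabla\nu_k|)}{\chi(a_k)}\longrightarrow|x|\quad\text{in }C^4\text{ near }x=1.$$

Now $\Delta^2|x|=|x|^{-3}>0$ and $m_k\chi(a_k)\le2N_k$. So both inequalities hold at $x_k$ for large $k$, a contradiction. ∎

**Proof of Theorem 1.** Put $K=4N$. Choose an open square containing $\overline\Omega$, and let $\mathbf T$ be the torus obtained by identifying its opposite sides. Functions on $\mathbf T$ are regarded as periodic functions on $\mathbf R^2$. We first prove the periodic version of (2.1), (2.2).

*Step 1. Trigonometric polynomials.* Let $h$ be a trigonometric polynomial for which $0$ is a regular value and $Z=\{h=0\}$ is nonempty. Apply Lemma 1 to $D=\mathbf R^2\setminus Z$. Set $p=\rho\operatorname{sign}h$ in $D$ and $p=0$ on $Z$. This function is periodic.

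The set $Z$ consists of regular analytic curves. On a simply connected one-sided neighbourhood of an arc of $Z$, a branch $F$ of $\pi^{-1}$ satisfies $|F|\to1$ at the arc. It extends across the arc by reflection, and $F'\ne0$ there by Hopf's lemma. Thus $\sigma$ is smooth up to $Z$ from each side. It vanishes on $Z$, and (2.5) gives $|\nabla\sigma|=1$ there. In particular $\rho=\sigma$ near $Z$.

Let $n=\nabla h/|\nabla h|$. On either side of $Z$ and close to it, $p$ solves (2.5), and $\nabla p=n$ on $Z$. The normal derivative of (2.5) gives $\Delta p=2p_{nn}$ on $Z$. Also $\Delta p=p_{nn}+\operatorname{div}n$ there. Hence both one-sided traces of $\Delta p$ equal $2\operatorname{div}n$.

We conclude that $p\in C^{1,1}$, that $\Delta p$ is Lipschitz, and that (2.1) holds. Since $h=0$ on $Z$,

$$\int_{\mathbf T}p\,\Delta^2h\,dx=-\int_{\mathbf T}\nabla\Delta p\cdot\nabla h\,dx=\int_{\mathbf T\setminus Z}|h|\,\Delta^2\rho\,dx\ge0.$$

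*Step 2. Stability of (2.1).* Suppose that $h_k\to h$ uniformly on $\mathbf T$, that $h$ has zeros, and that every zero of $h$ is a limit of zeros of $h_k$. Let $p_k$ satisfy (2.1) for $h_k$. By the Arzelà–Ascoli theorem, a subsequence converges uniformly to a $K$-Lipschitz function $p$ that vanishes on $\{h=0\}$. A closed disc on which $h$ has a strict sign has the same property for $h_k$ when $k$ is large. Hence $p$ satisfies (2.1) for $h$.

*Step 3. Measures on the torus.* Let $h\in H^2(\mathbf T)$ have a nonempty zero set $Z$, and let $\Delta^2h$ be a finite measure on $\mathbf T$. Cover $Z$ by finitely many discs of radius $1/k$ with centres $a_j\in Z$. Choose a further point $b_j$ in each disc, all these points being distinct. Since $h(a_j)=0$, there is a trigonometric polynomial $\theta$ with $\|\theta\|_{C^4}<1/k$ such that $h+\theta$ has strictly opposite signs at $a_j$ and $b_j$ for every $j$.

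Take a Fejér mean of $h+\theta$ of high order and subtract a small constant given by Sard's theorem. The result $h_k$ is of the type treated in Step 1 and has a zero in each disc. We may arrange that $h_k\to h$ uniformly. The measures $\Delta^2h_k$ are bounded and converge weak-star to $\Delta^2h$. Steps 1 and 2 now give a function $p$ satisfying (2.1) and $\int_{\mathbf T}p\,d(\Delta^2h)\ge0$.

*Step 4. The clamped edge.* Let $h$ be as in the theorem, and let $g=\Delta^2h$ in $\Omega$. Extend both by zero to $\mathbf T$, and put $Z=\{h=0\}$. By (i), the space $V=\{v\in H^2(\mathbf T);\ v=0\text{ on }Z\}$ is contained in $H_0^2(\Omega)$. Therefore

$$\int_{\mathbf T}\Delta h\,\Delta v\,dx=\int v\,dg\qquad\forall v\in V.\tag{2.9}$$

Choose increasing nonempty finite sets $Z_k\subset Z$ whose union is dense in $Z$. Let $h_k$ solve (2.9) in the larger space $V_k=\{v\in H^2(\mathbf T);\ v=0\text{ on }Z_k\}$. The norm $\|\Delta v\|_{L^2}$ is equivalent to the $H^2$ norm on $V_1$, so the $h_k$ exist and are bounded in $H^2(\mathbf T)$. Every weak limit point belongs to $V$ and solves (2.9), and hence equals $h$. Thus $h_k\to h$ uniformly.

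The distribution $\Delta^2h_k-g$ is a combination of Dirac masses at points of $Z_k$. Step 3 provides functions $p_k$ which satisfy (2.1) for $h_k$, and so vanish on $Z_k$. Hence $\int p_k\,dg\ge0$. By Step 2 we may pass to the limit, which proves (2.1) and (2.2).

Finally take $h=y_1-y_2$. Then $h\le0$ on the support of $\lambda_1$ and $h\ge0$ on the support of $\lambda_2$. Hence

$$\tfrac12\int\delta_h\,d(\lambda_1+\lambda_2)\le\int p\,d(\lambda_2-\lambda_1)\le\int p\,d(u_1-u_2)\le K\|u_1-u_2\|_*.\qquad∎$$

## 3. Lipschitz dependence of the contact set for problem (1.1)

In addition to (i) and (ii), assume from now on that $\psi\in C^4(\overline\Omega)$. For $M>0$ put

$$U_M=\{u\text{ a measure on }\Omega\ ;\ u\le\Delta^2\psi,\ |u|(\Omega)\le M\}.$$

**Theorem 2.** *There is a constant $C=C(\Omega,\psi,M)$ such that*

$$|E(u_1)\,\triangle\,E(u_2)|\le C\|u_1-u_2\|_*\qquad\forall u_1,u_2\in U_M.\tag{3.1}$$

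In this section all positive constants depend only on $\Omega$, $\psi$ and $M$. For $u\in U_M$, the gap $w=y(u)-\psi\ge0$ satisfies

$$\Delta^2w=\lambda-\ell,\qquad\ell=\Delta^2\psi-u\ge0.$$

The plan is to bound the left side of (3.1) by the left side of (2.3). Lemma 2 shows that each point of small positive gap can be joined to a point of fixed gap by a widening chain of discs free of contact. Lemma 3 shows that the reaction of a second solution is large where such a chain leaves its contact set.

**Lemma 2.** *There are $t_0>0$ and $\kappa\in(0,1)$ with the following property. Let $u\in U_M$ and $0<w(x)<t_0$. Then there is a compact connected set $\Gamma\subset\Omega$, containing $x$ and a point where $w=t_0$, such that for every $x'\in\Gamma\setminus\{x\}$*

$$B(x',s)\subset\Omega\quad\text{and}\quad w\ge s^3\ \text{ on }B(x',s),\qquad\text{where }s=\kappa|x'-x|.\tag{3.2}$$

**Proof.** It suffices to treat $\ell\in C_0^\infty(\Omega)$. Indeed, $\ell$ is a limit in $H^{-2}(\Omega)$ of nonnegative smooth functions of no greater mass, and the corresponding gaps converge uniformly. A subsequence of the corresponding sets $\Gamma$ converges in the Hausdorff metric, and the limit has the required properties.

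For such $\ell$ the function $w$ is smooth in $\{w>0\}$, where $\Delta^2w\le0$. We also use the interior regularity theorem of [11], [8] (see [4, Section 1]): in the plane, if $u\in L^2(\Omega)$ and $\psi\in C^2(\Omega)$ satisfies (ii), then $y(u)\in C^2(\Omega)$. In particular $\nabla w=0$ and $\Delta w\ge0$ on $\{w=0\}$.

The states are bounded in $H_0^2(\Omega)$, hence equicontinuous. So there are $R,\delta_0>0$ such that $w>\delta_0$ within distance $3R$ of $\partial\Omega$. In $\{w>0\}$ put

$$q=\frac{\Delta w}{w},\qquad P=\frac{|\nabla w|^2}{w^2},\qquad L=\Delta+2\,\frac{\nabla w}{w}\cdot\nabla.$$

Then

$$Lq=\frac{\Delta^2w}{w}-q^2\le-q^2,\qquad L\log w=q+P.\tag{3.3}$$

*Step 1. There is $A\ge1$ such that*

$$P\le\tfrac52q+A\qquad\text{in }\{0<w\le\delta_0\}.\tag{3.4}$$

Let $B=B(a,R)$ have closure in $\Omega$, and let $\sigma=(R^2-|x-a|^2)/(2R)$. For $\eta>0$ the function $\Psi=\Delta((w+\eta)/\sigma)$ is continuous in $B$, and

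$$\sigma^3\Psi=\sigma^2\Delta w-2\sigma\nabla\sigma\cdot\nabla w+(1+|\nabla\sigma|^2)(w+\eta).$$

Thus $\Psi\to+\infty$ at $\partial B$, and $\Psi>0$ on $\{w=0\}$. In $\{w>0\}$,

$$\sigma\Delta\Psi+4\nabla\sigma\cdot\nabla\Psi-\frac8R\Psi=\Delta^2w\le0.$$

Hence $\Psi$ has no negative minimum, and $\Psi\ge0$ in $B$. Let $\eta\to0$.

At a given point of $\{0<w\le\delta_0\}$ we can place $B$ so that $\sigma$ takes any value $s\in(0,R/2]$ and $\nabla\sigma$ has the direction of $\nabla w$. Since $|\nabla\sigma|^2=1-2s/R$, we get

$$s^2q\ge2s\sqrt{(1-2s/R)P}-2.$$

If $P$ is large, the choice $s=2/\sqrt P$ gives $q\ge\frac25P$. In every case, $s=R/2$ gives $q\ge-8/R^2$. This proves (3.4).

*Step 2. There is $t_1\in(0,\delta_0)$ such that*

$$q\ge4A,\quad\text{and hence}\quad P\le\tfrac{11}4q,\qquad\text{in }V=\{0<w\le t_1\}.\tag{3.5}$$

Fix $x_0$ with $0<w(x_0)<\delta_0$, and put $\Theta=(1+\log^2(w/w(x_0)))^{1/2}$. By (3.3) and (3.4), $L\Theta\le C(1+|q|)$ in $\{0<w\le\delta_0\}$.

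Let $e(x)=\exp(kx_1)$ with $k=1+2\sqrt{A+5/2}$. Since $Le\ge k(k-2\sqrt P)e$, we have $Le\ge c$ where $|q|\le1$, and $Le\ge-C|q|$ where $|q|\ge1$. Choose first $\mu>0$ and then $\eta>0$ small, independently of $x_0$. Then

$$L(q+\eta\Theta-\mu e)<0\qquad\text{in }\{0<w<\delta_0\}.$$

The function in parentheses tends to $+\infty$ as $w\to0$, because $q\ge-2A/5$. Its minimum over $\{0<w\le\delta_0\}$ is therefore attained where $w=\delta_0$. This yields

$$q(x_0)\ge\eta\log\frac{\delta_0}{w(x_0)}-C,$$

and (3.5) follows.

*Step 3. With $d=q^{-1/2}$ we have*

$$w\ge c\,d^3\qquad\text{in }V.\tag{3.6}$$

Put $W=w^{2/3}$ and $Y=\Delta W=\frac23W(q-P/3)$. By (3.5), $Y\ge W/18$ in $V$. Taking the Laplacian of

$$\tfrac23\Delta w=W^{1/2}Y+\tfrac12W^{-1/2}|\nabla W|^2,$$

we obtain the identity

$$\tfrac23W^{1/2}\Delta^2w=W\Delta Y+2\nabla W\cdot\nabla Y+|T|^2+\tfrac12(\operatorname{tr}T)^2,\qquad T=D^2W-\frac{\nabla W\otimes\nabla W}{2W}.$$

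So the operator $L_1=W\Delta+2\nabla W\cdot\nabla$ satisfies $L_1Y\le0$. Also $L_1(1/W)=-Y/W<0$ in $V$.

For $\eta>0$ the function $Y+\eta/W$ tends to $+\infty$ as $w\to0$. Its minimum over $V$ is thus attained where $w=t_1$. Letting $\eta\to0$, we find $\frac23Wq\ge Y\ge t_1^{2/3}/18$, which is (3.6). In particular $d$ extends continuously by zero to $\{w=0\}$.

*Step 4. Put $t_0=t_1/4$. If $0<w(x')\le t_0$, then*

$$B(x',c\,d(x'))\subset\Omega\quad\text{and}\quad w\ge w(x')/4\ \text{ on }B(x',c\,d(x')).\tag{3.7}$$

Let $B=B(x',s)$ be the largest disc with centre $x'$ on which $w(x')/4<w<4w(x')$. Its closure lies in $V$. There $z=\Delta w$ is positive and superharmonic, and $|\nabla\sqrt w|^2\le z$ by (3.5).

A positive superharmonic function on a disc satisfies (see [1])

$$\int_Bz^{3/2}\,dx\le Cs^2z(x')^{3/2}.$$

This follows from the Riesz representation. On the unit disc, the Poisson kernel with pole $\zeta$ and the normalized Green function $G(\cdot,\zeta)/G(0,\zeta)$ are both at most $C/|\cdot-\zeta|$, and so are bounded in $L^{3/2}$.

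Morrey's inequality now gives

$$\tfrac12\sqrt{w(x')}\le\operatorname*{osc}_B\sqrt w\le Cs^{1/3}\|\nabla\sqrt w\|_{L^3(B)}\le Cs\sqrt{z(x')}.$$

Thus $s\ge c\,d(x')$.

*Step 5. Construction of $\Gamma$.* Let $O$ be the component containing $x$ of the open set

$$\{x'\ ;\ 0<w(x')<t_0,\ 10\,d(x')>|x'-x|\}.$$

By (3.3), $L(d^2)\ge1$. By (3.5), $L|\cdot-x|^2\le4+40\sqrt3<100$ in $O$. Hence the positive function $100d^2-|\cdot-x|^2$ has no maximum in $O$. It is nonpositive at every point of $\partial O$ where $w<t_0$.

It follows that $\Gamma=\overline O$ contains a point where $w=t_0$. On $\Gamma$ we have $d(x')\ge|x'-x|/10$. So (3.6) and (3.7) give (3.2) for a small $\kappa$. ∎

We record two consequences. First, $\Gamma$ either meets the circle $\partial B(x,r)$ or reaches the level $t_0$ inside it. Hence there is $c_0>0$ such that

$$w(x)>0,\quad\overline B(x,r)\subset\Omega\quad\Longrightarrow\quad\max_{\overline B(x,r)}w\ge c_0r^3.\tag{3.8}$$

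Second, let $x_0\in\partial E(u)$ and let $r$ be small. Apply Lemma 2 at a point of $B(x_0,r)$ where $w>0$. It shows that $B(x_0,3r)\setminus E(u)$ contains a disc of radius $\kappa r$. By Lebesgue's density theorem,

$$|\partial E(u)|=0.\tag{3.9}$$

**Lemma 3.** *Let $v\ge0$ be continuous on $B_8$, with $\Delta^2v=\lambda-\ell$. Here $\lambda,\ell$ are finite nonnegative measures, and $\lambda$ is carried by $\{v=0\}$. Suppose that $v=0$ on $B_1$ and $\sup_{B_3}v\ge c_0$. If $\delta$ is the distance to the complement of $B_8\cap\{v<1\}$, then*

$$I:=\int_{B_7}\delta\,d\lambda\ge c,$$

*where $c>0$ depends only on $c_0$.*

**Proof.** Write $\Lambda(t)=\lambda(B_t)$. Fix $3\le s<t\le7$ and put $\tau=t-s$.

On radial functions, the positive operator $(Qf)(r)=\int_r^\infty r'\log(r'/r)f(r')\,dr'$ satisfies $\Delta Qf=f$ away from the origin. Test the equation with $Q^2\mathbf 1_{B_t}$, cut off inside $B_{1/2}$. Since $v=0$ on $B_1$ and $\ell\ge0$, we get

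$$\int_{B_t}v\,dx\le C\Lambda(t).$$

Testing with an ordinary cutoff function then gives $\ell(B_{t-\tau/4})\le C\tau^{-4}\Lambda(t)$.

The fundamental solution of $\Delta^2$ is locally $C^{1,1/2}$. Together with the interior estimates for biharmonic functions, these bounds yield

$$H:=\|v\|_{C^{1,1/2}(B_{s+\tau/2})}\le C\tau^{-m}\Lambda(t)\tag{3.10}$$

for an absolute exponent $m\ge1$.

At a zero of $v$ in $B_s$ we also have $\nabla v=0$, and therefore $\delta\ge\min(\tau/2,H^{-2/3})$. By Young's inequality,

$$\Lambda(s)\le I\,(2/\tau+H^{2/3})\le\tfrac12\Lambda(t)+C(I+I^3)\tau^{-2m}.$$

Iterate this along the radii $7-3\theta^j$, $j\ge0$, where $\theta<1$ and $2\theta^{2m}>1$. Since $\Lambda(7)$ is finite, we obtain $\Lambda(4)\le C(I+I^3)$. On the other hand, (3.10) with $s=3$ and $t=4$ gives $c_0\le C\Lambda(4)$. ∎

**Proof of Theorem 2.** Write $E_i$, $w_i$, $\lambda_i$ for the objects belonging to $u_i$, and put $h=w_1-w_2=y_1-y_2$.

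The energy estimate gives $\|h\|_\infty\le C\|u_1-u_2\|_{H^{-2}}$. Bounded sets of measures are relatively compact in $H^{-2}(\Omega)$, so on such sets convergence in $\|\cdot\|_*$ implies convergence in $H^{-2}(\Omega)$. Hence $\|h\|_\infty\ge t_0$ forces $\|u_1-u_2\|_*\ge c$, and then (3.1) is trivial. We may therefore assume that $\|h\|_\infty<t_0$.

Let $x$ be an interior point of $E_1$ that does not belong to $E_2$. Then $0<w_2(x)<t_0$, and Lemma 2 applied to $w_2$ gives a set $\Gamma$. Choose $\eta>0$ so small that $B(x,2\eta)\subset E_1$ and $w_2\ge\eta^3$ on this disc. For $x'\in\Gamma$ put

$$r(x')=\frac\kappa8\max(|x'-x|,\eta).$$

By (3.2) and the choice of $\eta$,

$$w_2>r(x')^3\quad\text{on }B(x',8r(x'))\subset\Omega\qquad\forall x'\in\Gamma.\tag{3.11}$$

The set $S=\{x'\in\Gamma;\ w_1=0\text{ on }B(x',r(x'))\}$ is closed and contains $x$. It is not all of $\Gamma$, since $w_1>0$ wherever $w_2=t_0$. As $\Gamma$ is connected, some $x'\in S$ is a limit of points of $\Gamma\setminus S$.

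Put $r=r(x')$. Then $w_1$ vanishes on $B(x',r)$ but not on all of $B(x',2r)$. By (3.8), the function $v(\xi)=r^{-3}w_1(x'+r\xi)$ satisfies the hypotheses of Lemma 3. By (3.11), $h\ne0$ on $B(x',8r)\cap\{w_1<r^3\}$, so that $\delta_h(x'+r\xi)\ge r\delta(\xi)$. The rescaling divides the masses of the reaction by $r$. Lemma 3 therefore gives

$$\int_{B(x',7r)}\delta_h\,d\lambda_1\ge c\,r^2.$$

Since $|x'-x|\le8r/\kappa$, the Hardy–Littlewood maximal function of the measure $\delta_h\lambda_1$ is at least a fixed positive constant at $x$. By (3.9) this holds at almost every point of $E_1\setminus E_2$. The weak type $(1,1)$ inequality then yields

$$|E_1\setminus E_2|\le C\int_\Omega\delta_h\,d\lambda_1.$$

Exchange the indices, add the two inequalities, and apply (2.3). ∎

## 4. Approximation of the maximal contact problem

Keep the assumptions of Section 3, and suppose also that $\Delta^2\psi\ge0$, as is the case for a flat obstacle. Let $\alpha<\beta\le0$, and assume that

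$$U_{ad}=\Big\{u\in L^\infty(\Omega)\ ;\ \alpha\le u\le\beta,\ \int_\Omega u\,dx=-M\Big\}$$

is nonempty. Then $U_{ad}\subset U_M$. The problem of maximal contact is

$$J=\max\{|E(u)|\ ;\ u\in U_{ad}\}.\tag{4.1}$$

The penalty method of [2], applied to this cost, reads

$$\max\Big\{|\{y=\psi\}|-\frac1\varepsilon\big(\varphi(y)+\varphi^*(v)-\langle v,y\rangle\big)\ ;\ \Delta^2y=u-v,\ u\in U_{ad}\Big\}.\tag{4.2}$$

Here $\varphi^*$ is the conjugate of $\varphi$. We take $y\in H_0^2(\Omega)$ and $v\in H^{-2}(\Omega)$, because the reaction of a plate need not be a function.

**Theorem 3.** *Under these assumptions the following hold.*

*(a) If $u_k\to u$ weakly in $L^2(\Omega)$ with $u_k\in U_{ad}$, then $|E(u_k)\triangle E(u)|\to0$. In particular (4.1) has a solution.*

*(b) Let $J_\tau$ be the maximum in (4.1) over controls that are constant on the cells of a finite partition of $\Omega$ into sets of positive area and diameter at most $\tau$. Then $0\le J-J_\tau\le C\tau$, where $C$ depends only on $\Omega$, $\psi$ and $M$.*

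*(c) Problem (4.2) has a solution $(y_\varepsilon,v_\varepsilon,u_\varepsilon)$ for every $\varepsilon>0$. As $\varepsilon\to0$, every weak limit point of $u_\varepsilon$ solves (4.1), and $|E(u_\varepsilon)|\to J$.*

The last assertion says that the computed loads give nearly maximal contact when applied to the actual plate.

**Proof.** By the Arzelà–Ascoli theorem, weak convergence in $L^2(\Omega)$ implies convergence in $\|\cdot\|_*$. So (a) follows from Theorem 2 and the weak compactness of $U_{ad}$.

Let $\Pi$ denote averaging over the cells. It maps $U_{ad}$ into itself. For a 1-Lipschitz function $p$ we have

$$\int p\,(u-\Pi u)\,dx=\int(p-\Pi p)\,u\,dx\le M\tau.$$

Applying Theorem 2 to an optimal $u$ and to $\Pi u$ proves (b).

For (c), write the Fenchel gap as

$$\mathcal G(y,u)=\varphi(y)+\varphi^*(u-\Delta^2y)+\|\Delta y\|_{L^2}^2-\int uy\,dx.$$

It is sequentially weakly lower semicontinuous on $H_0^2(\Omega)\times L^2(\Omega)$. For $y\ge\psi$, the definition of $\varphi^*$ and (1.1) give

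$$\mathcal G(y,u)\ge\langle v,y(u)-y\rangle\ge\|\Delta(y-y(u))\|_{L^2}^2.\tag{4.3}$$

The area of $\{y=\psi\}$ is upper semicontinuous under uniform convergence, so (4.2) has a solution.

Comparison with a solution of (4.1) shows that $|\{y_\varepsilon=\psi\}|\ge J$ and $\mathcal G(y_\varepsilon,u_\varepsilon)\le\varepsilon|\Omega|$. Suppose that $u_\varepsilon\to u^*$ weakly along a sequence. By (4.3), $y_\varepsilon\to y(u^*)$ uniformly, and hence $|E(u^*)|\ge J$. Thus $u^*$ is optimal, and (a) gives $|E(u_\varepsilon)|\to J$. ∎

## 5. Examples

In both examples $\Omega=B_1$ and $\psi\equiv-1$.

**Example 1.** We show that the norm in (3.1) cannot be replaced by the energy norm. Put

$$g_1=1-r^2+2r^2\log r,\qquad g_2=r^2-1-2\log r,\qquad\gamma=g_1/g_2.$$

Both $g_i$ are positive on $(0,1)$ and clamped at $r=1$. Since $g_1'/g_2'=2r^2\log(1/r)/(1-r^2)$ is strictly increasing, $\gamma'>0$ on $(0,1)$. Let $\omega_s$ be the uniform probability measure on $\partial B_s$.

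Suppose that a finite radial measure $\ell\ge0$ and a number $s\in(0,1)$ satisfy

$$\int_{\{r>s\}}g_2\,(\gamma-\gamma(s))\,d\ell=16\pi.\tag{5.1}$$

We claim that $E(-\ell)=\overline B_s$. Put $b=g_2(s)^{-1}\int_{\{r>s\}}g_2\,d\ell>0$, and let $y\in H_0^2(\Omega)$ solve $\Delta^2y=b\,\omega_s-\ell|_{\{r>s\}}$. In $B_s$ this function has the form $c_1+c_2r^2$. Green's formula with $g_2$ gives $\Delta y(0)=0$, and with $g_1$ it gives $16\pi y(0)=-16\pi$. Hence $y=-1$ on $B_s$.

On $(s,1)$ the function $\Delta y$ is concave in $\log r$ and starts from zero with positive slope, so it changes sign at most once. Since $ry'$ vanishes at $s$ and at $1$, we have $y'>0$ in between. Thus $y$ solves (1.1) with reaction $b\,\omega_s+\ell|_{\overline B_s}$, which proves the claim.

Now fix $0<s<a<1$, and choose $m$ so that $m\omega_a$ satisfies (5.1). For small $t>0$ let

$$u_1=-m\omega_a-2\omega_s,\qquad u_2=-m\omega_a-\omega_{s-t}-\omega_{s+t}.$$

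Then $E(u_1)=\overline B_s$ and $E(u_2)=\overline B_{s'}$, where $s'\in(s,s+t)$ solves

$$m\,g_2(a)\,(\gamma(s')-\gamma(s))=g_2(s+t)\,(\gamma(s+t)-\gamma(s')).$$

Hence $|E(u_1)\triangle E(u_2)|\ge ct$, while $\|u_1-u_2\|_*\le2t$. So the order in (3.1) is attained.

The measure $u_1-u_2$ acts as a second difference of circular means. Its norm is $O(t^{3/2})$ in $H^{-2}(\Omega)$, and $O(t^{1+\theta})$ in the dual of $C^{1,\theta}$ for $0<\theta\le1$. Estimate (3.1) is therefore false in each of these norms.

**Example 2.** Let $y\in C_0^\infty(\Omega)$ satisfy $y\ge-1$, with equality on $B_{1/2}$, and put $u=\Delta^2y$. Then $E(u)\supset B_{1/2}$, whereas $E((1-t)u)$ is empty for $0<t<1$. So the sign condition in Theorem 2 cannot be omitted.

For a membrane the same loss of contact occurs under downward loads. Take a smooth radial subharmonic function $y$ equal to $-1$ on $B_{1/2}$ and to $0$ on $\partial\Omega$, and put $u=-\Delta y\le0$. Again the load $(1-t)u$ produces no contact. Thus Theorem 2 fails if $\Delta^2$ is replaced by $-\Delta$.

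**Remark 1.** Step 1 of Lemma 2 is a variant of Duffin's maximum principle [9]. Pointwise inequalities of the type (3.4) were obtained in [10] and [14] for positive entire solutions of semilinear biharmonic equations. The proof of Theorem 1 uses the dimension two in (2.6), and we make no claim in higher dimensions.
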